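# Undecidability of Replacing Synchronous Social Network Updates on Populations of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional logics of threshold-driven diffusion and similarity-driven link formation describe one fixed population. For monotonic updates, Baccini and Christoff characterised the models on which a synchronous update can be replaced by a sequence of asynchronous ones. We study replaceability when neither the network nor the number of agents is known. The input is a *survey*: the set of before-and-after feature profiles that occur. Fix any rational similarity and influenceability thresholds strictly between 0 and 1. First, we show that it is undecidable whether the synchronous update is replaceable on some model that fits a given survey, both for directed and for symmetric networks. Hence the laws of replaceability that hold for all population sizes have no effective axiomatisation. Second, for directed networks the problem is decidable once the length of the replacing sequence is bounded. Third, for symmetric networks and any length bound of at least two, it is equivalent to Hilbert's tenth problem over the rationals.

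## 1 Introduction

People come to resemble those they are connected to, and they connect to those they resemble. The first process, social influence, changes the features of agents. The second, social selection, changes the network. A model of both has to say whether they run at the same time or take turns, and one would like to know when this choice matters.

Both processes are commonly described by thresholds. An agent takes up a feature when a sufficient share of its influencers has it [11], and two agents become linked when they agree on a sufficient share of all features [16].

Dynamic logics exist for diffusion [4], for the two processes taking turns [16], and for the two processes acting at once [3]. The last two papers ask when different sequences of updates lead to the same model. Baccini and Christoff [2] study this question for monotonic updates. They prove that the synchronous update $\bigcirc$ cannot always be replaced by diffusion updates $\triangle$ and network updates $\square$. For each set of agents, they also give a formula that holds on exactly those models where it can.

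Evaluating that formula requires knowing every agent and every link. Yet the comparison theorems of [2] are of interest because they hold for every population, and an observer rarely knows the whole network. Can such population-independent comparisons be decided, or at least axiomatised?

In this paper, we show that they cannot, even for very simple classes of models. A *survey* lists the pairs (profile before, profile after) that occur in one synchronous update. It mentions no links, names or numbers of agents. Whether some model fits a survey is decidable in polynomial time. The table gives the status of the question whether $\bigcirc$ is replaceable on some model that fits it. The entries hold for all rational thresholds strictly between 0 and 1, with the feature set part of the input.

| Replacing sequence | Directed networks | Symmetric networks |
|---|---|---|
| any length | undecidable (Theorem 1) | undecidable (Theorem 1) |
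| length at most $\ell$, with $\ell\ge2$ | decidable (Theorem 2) | equivalent to Hilbert's tenth problem over $\mathbb Q$ (Theorem 3) |

The proof also gives a result about threshold models that does not mention synchrony. It is undecidable whether given before-and-after profiles can be produced by a cascade on some finite network in which all similar agents are linked (Corollary 1).

To our knowledge, these are the first undecidability results for these updates. The hardness results in [9, 10] for predicting and learning opinion diffusion concern a given set of agents, and the confounding of influence with selection [15] is a statistical obstacle.

The closest results in method are undecidability theorems for logics with counting or percentage quantifiers and for graph neural networks [1, 5, 6]. Reductions of that kind obtain products by counting links from both ends, an idea we borrow for Theorem 3. In a directed network, an agent is affected only by its incoming links, so Theorem 1 needs another mechanism. We obtain both integrality and multiplication from the *order in which agents adopt features*. Extracting integers from a scale-invariant problem is also the strategy of Hatami and Norine [12] for homomorphism densities.

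Section 2 introduces models and surveys. Section 3 proves undecidability, and Section 4 treats sequences of bounded length.

## 2 Network changes on populations of unknown size

Throughout, we fix rational thresholds $0<\omega<1$ and $0<\tau<1$. Definitions 1–3 follow [2], except that the set of agents may vary.

**Definition 1 (Model).** A model $M$ consists of non-empty finite sets $\mathcal A$ of agents and $\mathcal F$ of features, a relation $\mathcal N\subseteq\mathcal A\times\mathcal A$, and a valuation $\mathcal V:\mathcal A\to\mathcal P(\mathcal F)$. It is *symmetric* if $\mathcal N$ is. The set $\mathcal V(a)$ is the *profile* of $a$, and $N(a)=\{b:(b,a)\in\mathcal N\}$ is its set of *influencers*.

Agent $a$ has *pressure* for $f$ if $N(a)\ne\emptyset$ and at least $\tau|N(a)|$ of its influencers have $f$. Two profiles, or agents with those profiles, are *similar* if they differ on at most $(1-\omega)|\mathcal F|$ features. In particular, every agent is similar to itself.

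**Definition 2 (Updates).** In $M_\triangle$, every agent adds the features for which it has pressure in $M$. In $M_\square$, all pairs that are similar in $M$ are added to $\mathcal N$. The model $M_\bigcirc$ has the valuation of $M_\triangle$ and the network of $M_\square$. For a sequence $s$ of operators, $M_s$ is obtained by applying them from left to right.

**Definition 3 (Replaceability).** A non-empty sequence $s$ over $\{\triangle,\square\}$ *replaces* $\bigcirc$ on $M$ if $M_s=M_\bigcirc$. If such a sequence exists, $\bigcirc$ is *replaceable* on $M$.

We use the following form of [2, Theorem 3].

**Observation 1.** *Let $\ell\ge2$. If a sequence of length at most $\ell$ replaces $\bigcirc$ on $M$, then so does $\triangle\square$ or some $\square\triangle^n$ with $0\le n<\ell$.*

*Proof.* No update removes a link or a feature. If the sequence starts with $\square$, the network is already final, so later occurrences of $\square$ can be deleted. If it starts with $\triangle$, later occurrences of $\triangle$ can be deleted for the same reason. As $\square$ is idempotent, this leaves $\triangle\square$ or $\triangle$. In the last case $M_\square=M$, so $\square\triangle$ also replaces $\bigcirc$. ∎

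We now define the classes of models that we study.

**Definition 4 (Survey).** A survey over $\mathcal F$ is a non-empty set $\Sigma$ of *rows* $(\pi,\pi')$, where $\pi\subseteq\pi'\subseteq\mathcal F$. We call $\pi$ the *initial* and $\pi'$ the *final* profile. A model $M$ *fits* $\Sigma$ if
$$\{(\mathcal V(a),\mathcal V_\bigcirc(a)):a\in\mathcal A\}=\Sigma,$$
where $\mathcal V_\bigcirc$ is the valuation of $M_\bigcirc$. The survey is *consistent* if some model fits it. It *admits replacement* if $\bigcirc$ is replaceable on some model that fits it.

**Observation 2.** *A survey is consistent iff, for each row $(\pi,\pi')$, some rational probability distribution on the initial profiles gives every $f\in\pi'\setminus\pi$ probability at least $\tau$ and every $f\notin\pi'$ probability less than $\tau$. Consistency is therefore decidable in polynomial time by linear programming.*

*Proof.* Given a model, take the distribution of the influencers of an agent with that row, or the point mass at $\pi$ if it has none. Conversely, take sufficiently many agents for each row and give each agent influencers in the prescribed proportions. ∎

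**Example.** Let $\omega=\tau=\frac12$ and $\mathcal F=\{f,g\}$. Consider the consistent survey with rows
$$(\emptyset,\emptyset),\quad(\{f\},\{f\}),\quad(\{g\},\{g\}),\quad(\emptyset,\{f,g\}).$$
In a model that fits it, call the $k$ agents with the last row *adopters*. Every influencer of an adopter must have $f$ or $g$. So $\bigcirc$ creates links from agents with the first row to adopters, while $\triangle\square$ does not.

Suppose that $\square\triangle^n$ replaces $\bigcirc$. After $\square$, an adopter $a$ is influenced by all $k$ adopters, by $c$ agents with the second row, by $c'$ agents with the third, and by some others. Let $r_1(a)$ and $r_2(a)$ count the adopters who acquire $f$ and $g$, respectively, strictly before $a$. Both $c+r_1(a)$ and $c'+r_2(a)$ are at least $(c+c'+k)/2$, so $r_1(a)+r_2(a)\ge k$. But the average of this sum over the adopters is at most $k-1$. The survey therefore does not admit replacement, whatever the size of the population.

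## 3 Undecidability of replaceability

The example imposes a lower bound on the sum of an agent's positions in two orders. We first show that two such bounds can assert the existence of an integer.

In a weak order on a finite set, that is, an order with ties allowed, the *rank* of an item is the number of items strictly before it. Constraints on sums of two ranks also arise in two-machine scheduling with delays [17]. We claim no novelty for the following elementary case.

**Lemma 1.** *Let $\alpha,\beta,u,v$ be positive integers. Let $A,B$ be disjoint sets of sizes $\alpha,\beta$, and put $n=\alpha+\beta$. There are two weak orders on $A\cup B$ whose ranks satisfy*
$$r_1+r_2\ge n-1+u\ \text{ on }A,\qquad r_1+r_2\ge n-1-v\ \text{ on }B$$
*iff there is a positive integer $k$ with $\alpha\le kv$ and $ku\le\beta$.*

*Proof.* Breaking ties never lowers a rank, so we may consider linear orders only. Say that an item $c$ *starts* at position $n-1-r_2(c)$ and *ends* at position $r_1(c)$. The conditions say that items of $A$ move right by at least $u$, and that items of $B$ move left by at most $v$.

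[⇒] Let $s_0<\dots<s_{\alpha-1}$ be the start positions and $e_0<\dots<e_{\alpha-1}$ the end positions of the items of $A$. The $j+1$ such items that end at or before $e_j$ start at or before $e_j-u$. Hence $e_j\ge s_j+u$.

Exactly $e_j-j$ items of $B$ end before $e_j$, and all of them start before $e_j+v$. So at most $j+v$ items of $A$ start before $e_j+v$. If $j+v<\alpha$, this gives $s_{j+v}\ge e_j+v$, and thus $e_{j+v}\ge e_j+u+v$.

Put $k=\lceil\alpha/v\rceil$ and $j=(k-1)v<\alpha$. Since $e_0\ge u$, we obtain $e_j\ge ku+j$. Therefore $\beta\ge e_j-j\ge ku$.

[⇐] Split $A$ into $k$ possibly empty blocks $A_i$ of size at most $v$, and $B$ into $k$ blocks $B_i$ of size at least $u$. Start from the arrangement $A_1B_1\dots A_kB_k$ and end in $B_1A_1\dots B_kA_k$, keeping the order inside each block. ∎

We next define the numerical constraints that our surveys will express. For an assignment $y$ of numbers to variables, write $y(S)=\sum_{x\in S}y_x$.

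**Definition 5 (Rank system).** A rank system consists of a finite set $X$ of variables and finitely many *tests*. A test has a number $m$, pairwise disjoint sets $T,P,Q\subseteq X$ with $P\ne\emptyset$, and a subset $Q_t\subseteq Q$ for each $t\in T$. The members of $T$ are its *testers*. There are two kinds of test:

- a *simple* test has $m=1$ and $T=\{t\}$;
- a *double* test has $m=2$, $T=\{t,t'\}$, $P=\{z\}$, $Q=\{w,w'\}$, $Q_t=\{w\}$ and $Q_{t'}=\{w'\}$, with five distinct variables.

No variable is a tester of two tests, and no member of a set $Q\setminus Q_t$ is a tester of any test. Every system contains the *guard*: two simple tests with $Q_t=\emptyset$, whose pairs $(P,Q)$ are $(\{o\},\{o'\})$ and $(\{o'\},\{o\})$ for two variables $o,o'$.

An assignment $y$ of positive integers *passes* a test if a set with $y_t$ items of each type $t\in T$ has $m$ weak orders such that
$$\sum_{i=1}^m r_i(a)\ \ge\ m\bigl(y(Q_t)-y(P)+1\bigr)\qquad\text{for every }t\in T\text{ and every item }a\text{ of type }t.\tag{1}$$
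A *solution* passes all tests. It is *ample* if $\tau\min(y_w,y_{w'})\ge y_t+y_{t'}$ in every double test.

A simple test is passed iff $y(Q_t)<y(P)$, because some item has rank 0 and all ranks can be taken to be 0. In particular, the guard is always passed. It will serve only to exclude the sequence $\triangle\square$.

Multiplying an assignment by a positive integer preserves ampleness. It also preserves passing a test, as one sees by replacing each item with tied copies.

A *Diophantine system* is a finite set of equations of the forms $x_i=1$, $x_i+x_j=x_h$ and $x_ix_j=x_h$. We use the Davis–Putnam–Robinson–Matiyasevich theorem [13] in the following form: every recursively enumerable set of positive integers is the set of values of $x_1$ in the positive integer solutions of some Diophantine system.

**Lemma 2.** *From a Diophantine system $E$ one can compute a rank system $R$ with the following properties. If $R$ has a solution, then $E$ has a solution in positive integers. If $E$ has such a solution, then $R$ has an ample solution.*

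*Proof.* We write variables for their values.

[Step 1: strict inequalities.] Let $I(\alpha,v,u,\beta)$ say that some positive integer $k$ satisfies $\alpha<kv$ and $ku<\beta$. Take a variable $\delta$, which acts as the unit, and variables $L_i,U_i$ for each unknown $x_i$. Impose the following constraints.

| For each | Constraints |
|---|---|
| unknown $x_i$ | $I(L_i,\delta,\delta,U_i)$ and $U_i<L_i+\delta$ |
| $x_i=1$ | $L_i<\delta$ and $\delta<U_i$ |
| $x_i+x_j=x_h$ | $U_i+U_j<L_h+\delta$ and $U_h<L_i+L_j+\delta$ |
| $x_ix_j=x_h$ | $I(L_i,\delta,U_j,L_h+\delta)$ and $I(U_h-\delta,L_j,\delta,U_i)$ |

Suppose that they hold. The first line gives positive integers $k_i$ with
$$(k_i-1)\delta<L_i<k_i\delta<U_i<(k_i+1)\delta.$$
The second line gives $k_i=1$. The third gives $k_i+k_j<k_h+1$ and $k_h<k_i+k_j+1$.

In the last line, the witness $k$ of the first constraint is at least $k_i$, so $k_ik_j\delta<kU_j<(k_h+1)\delta$. The witness $k'$ of the second is at most $k_i$, so $(k_h-1)\delta<k'L_j<k_ik_j\delta$. Hence $k_ik_j=k_h$, and $(k_i)$ solves $E$.

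Conversely, if $(k_i)$ solves $E$, the constraints hold for $\delta=3+\max_i k_i$, $L_i=k_i\delta-1$ and $U_i=k_i\delta+1$. In this assignment all arguments of $I$ are positive.

[Step 2: removing $I$.] Replace each $I(\alpha,v,u,\beta)$ by a double test on fresh variables $t,t',z,w,w'$, together with
$$\alpha<t,\qquad t'<\beta,\qquad t+t'+u<2(w-z),\qquad t+t'-v<2(w'-z).\tag{2}$$
Put $n=t+t'$. Conditions (1) and (2) give rank sums of at least $n-1+u$ for type $t$ and at least $n-1-v$ for type $t'$. Lemma 1 yields $k$ with $\alpha<t\le kv$ and $ku\le t'<\beta$, so $I(\alpha,v,u,\beta)$ holds.

Conversely, multiply the assignment of Step 1 by a large integer, so that every constraint $I$, with its witness $k$, satisfies
$$\alpha+1\le k(v-5),\qquad k(u+5)\le\beta-1.$$
Set $t=\alpha+1$ and $t'=\beta-1$. Take $z$ large, and let $w,w'$ be the least integers satisfying (2). The right-hand sides of (1) are then at most $n-1+(u+5)$ and $n-1-(v-5)$. So the test is passed, by Lemma 1 applied with $u+5$ and $v-5$. For large $z$, the assignment is positive and ample.

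[Step 3: removing inequalities.] Write each inequality with a sum of variables on each side, allowing repetitions. Replace each occurrence of a variable $x$ on the left by a fresh $x^+$, and add $x<x^+$. Replace each occurrence on the right by a fresh $x^-$, and add $x^-<x$. The new inequalities imply the old ones. Conversely, after multiplying an assignment that satisfies the old ones by a large integer, we can take $x^\pm=x\pm1$.

Every inequality now reads $y(Q)<y(P)$ for disjoint non-empty sets $P,Q$. Turn it into a simple test with a fresh tester $t$ and $Q_t=Q$. Finally, add the guard on fresh variables. ∎

We now turn a rank system into a survey. Its rows are indexed by *types*, and the value of a variable will be the number of agents of that type.

**Definition 6 (Survey $\Sigma_R$).** Let $R$ be a rank system.

*Core features.* Every variable gets a name feature. Every test $\gamma$ gets its own features $F_\gamma=\{f_1,\dots,f_m\}$ and $G_\gamma=\{g_1,\dots,g_m\}$. Let $\kappa$ be the total number of core features.

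*Types.* Each variable $x$ is a type. Its initial core features are its name, all of $F_\gamma$ for each test $\gamma$ with $x\in P$, and all of $G_\gamma$ for each test $\gamma$ with $x\in Q$.

For each test $\gamma$, each set $S\subseteq F_\gamma\cup G_\gamma$ with $|S\cap F_\gamma|\le|S\cap G_\gamma|$ is a *filler* type, with initial core features $S$. The filler $\emptyset$, shared by all tests, is the *crowd*. Testers are *active*, and all other types are *passive*.

*Tags.* Choose $|\mathcal F|$ so large that $K=\lfloor(1-\omega)|\mathcal F|\rfloor$ satisfies
$$3\kappa|X|\le K\le|\mathcal F|-2\kappa|X|.$$
Outside the core, choose disjoint sets of features: $Z$ of size $K$, and $Z_t$ of size $\kappa$ for each active $t$. An active type $t$ initially has the tags $Z_t$. For a passive type $x$, let $h(x)$ be the number of active $t$ with $x\in Q_t$. Initially, $x$ has $Z_t$ for each of these $t$, and all but the first $\kappa h(x)$ members of $Z$. Nobody has the remaining features.

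*Final profiles.* Every type adds $Z$. The testers of $\gamma$ also add $F_\gamma$.

Different types have different initial profiles. Fillers have all of $Z$ and do not change, and the profile of the crowd is exactly $Z$.

**Observation 3.** *In $\Sigma_R$:*

1. *initially, any two active types are similar, and so are any two passive types;*
2. *initially, an active type $t$ and a passive type $x$ are similar iff $x\in Q_t$;*
3. *any two final profiles are similar.*

*Proof.* Similarity means differing on at most $K$ features. In (1) and (3), the profiles differ on at most $2\kappa|X|$ tags and $\kappa$ core features. In (2), they differ on $K-\kappa h(x)$ members of $Z$. They differ on $\kappa(h(x)-1)$ other tags if $x\in Q_t$, and on $\kappa(h(x)+1)$ otherwise. The totals are $K-\kappa$ and $K+\kappa$, and the core adds at most $\kappa$. ∎

An agent that adopts one feature and declines another must have more influencers with the first. The next lemma turns this fact into the inequality (1).

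**Lemma 3.** *Let $M'$ be a model such that the pairs of profiles of its agents in $M'$ and in $M'_{\triangle^n}$ form exactly $\Sigma_R$. Let $y_x$ count the agents of type $x$. Fix a test, and for each $i\le m$ order the agents of its tester types by the step at which they adopt $f_i$. If such an agent $a$ has $c(a)$ influencers with types in $Q$, then*
$$\sum_{i=1}^m r_i(a)\ge m\bigl(c(a)-y(P)+1\bigr).\tag{3}$$
*In particular, if all similar agents are linked in $M'$, then $y$ is a solution of $R$.*

*Proof.* Write $\#f$ for the number of influencers of $a$ that have $f$ initially. Only agents of the tester types adopt $f_i$. So when $a$ adopts it, at most $\#f_i+r_i(a)$ of its influencers have it. At that step $a$ lacks $g_i$ and does not adopt it. Hence
$$\#f_i+r_i(a)\ge\#g_i+1.$$
Now consider $\sum_i(\#g_i-\#f_i)$. An influencer contributes $m$ to this sum if its type is in $Q$, and $-m$ if its type is in $P$. Other variable types contribute 0, and fillers contribute at least 0. Summing over $i$ gives (3).

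By Observation 3, $t$ is initially similar to every type in $Q_t$. So if similar agents are linked, then $c(a)\ge y(Q_t)$ for every $a$ of type $t$, and (3) gives (1). ∎

**Lemma 4.** *If $M$ fits $\Sigma_R$ and $\bigcirc$ is replaceable on $M$, then the numbers $y_x$ of agents of the types $x\in X$ form a solution of $R$.*

*Proof.* By Observation 1, there are two cases.

[Case 1: $M_\bigcirc=M_{\triangle\square}$.] By Observation 3(3), this model has the complete network. Since $\bigcirc$ only adds initially similar pairs, all initially dissimilar pairs belong to $\mathcal N$. Thus each tester agent of the guard is influenced by all agents of the type in its set $Q$.

Apply (3) with $M'=M$ and $n=1$, so that all ranks are 0. The two tests of the guard give $y_{o'}<y_o$ and $y_o<y_{o'}$. This case is therefore impossible.

[Case 2: $M_\bigcirc=M_{\square\triangle^n}$.] Apply Lemma 3 with $M'=M_\square$. ∎

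For the converse, we choose the filler neighbours of each active agent by dealing out features like cards.

**Observation 4.** *Let $0\le c_1,\dots,c_j\le c$. Deal $c_1$ copies of a first label, then $c_2$ copies of a second, and so on, cyclically to $c$ places, beginning at the first place. No place receives a label twice. The number of labels at a given place is a non-decreasing function of $\sum_i c_i$ alone, and it equals $p$ if that sum is $pc$.*

**Lemma 5.** *Let $y$ be an ample solution of $R$. There is a symmetric model $M$ that fits $\Sigma_R$, has $y_x$ agents of each type $x\in X$, and satisfies $M_{\square\triangle^n}=M_\bigcirc$ for all large $n$.*

*Proof.* Put $\Lambda=y(X)$. Since $0<\tau<1$, we can choose an integer $d$ such that $\theta=\lceil\tau d\rceil$ satisfies $2\Lambda<\theta\le d-\Lambda$. It follows that $\Lambda<\tau(d-\Lambda)$.

Take $y_x$ agents of each variable type and $d$ agents of each filler type, all with their initial profiles. Enlarge the crowd until its share of the population exceeds $\max(\tau,1-\tau)$. On the active agents, fix ranks satisfying (1), with all ranks 0 in simple tests.

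[The network.] We first build a symmetric relation $\mathcal G$. Link all similar agents. For each test, also link its tester agents to all agents with types in $P$.

Consider an agent $a$ whose type $t$ is a tester of $\gamma$. So far it has some number $\lambda\le\Lambda$ of neighbours, all of variable types. Exactly $y(P)$ of them have each $f_i\in F_\gamma$. Exactly $y(Q_t)$ of them have each $g_i\in G_\gamma$, because the types in $Q\setminus Q_t$ are passive, dissimilar to $t$, and outside $P$.

Take $d-\lambda$ places, and deal $\theta-y(P)-r_i(a)$ copies of each $f_i$. Beginning again at the first place, deal $\theta-1-y(Q_t)$ copies of each $g_i$. These numbers lie between 0 and $d-\lambda$. By (1), the first total is at most the second. By Observation 4, the labels at each place therefore form a filler type. Link $a$ to distinct agents of these types, one for each place.

Doing this for every active agent defines $\mathcal G$. In it, $a$ has exactly $d$ neighbours, and their initial features are as follows.

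| Feature | Neighbours of $a$ that have it |
|---|---|
| $f_i\in F_\gamma$ | $\theta-r_i(a)$ |
| $g_i\in G_\gamma$ | $\theta-1$ |
| a member of $Z$ | at least $d-\Lambda\ge\theta$ |
| any other feature | at most $\Lambda$, and no filler |

Obtain $\mathcal N$ from $\mathcal G$ by deleting, for every double test, the links between types $t$ and $w$ and between types $t'$ and $w'$. This defines $M$. Only similar pairs were deleted, so both $M_\square$ and $M_\bigcirc$ have network $\mathcal G$.

[Passive agents.] In both networks, every passive agent is linked to the whole crowd. As long as the crowd has profile $Z$, such an agent has pressure for exactly the features in $Z$. This applies to the crowd itself, so passive agents add $Z$ at once and never add anything else.

[$M$ fits $\Sigma_R$.] Let $a$ be active, and let $c\le\Lambda$ be the number of its deleted neighbours. In a simple test, $c=0$, since every deleted link joins a tester of a double test to a passive agent. In a double test, $c=y(Q_t)$, and the deleted neighbours have every $g_i$ and no $f_i$. In both cases $r_i(a)\le\tau c$, by the choice of ranks or by ampleness. Thus $a$ has $d-c$ influencers in $M$, and
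$$\theta-r_i(a)\ge\tau(d-c),\qquad\theta-1-c<\tau(d-c),\qquad\Lambda<\tau(d-c).$$
No link to a filler was deleted, so $a$ has pressure for exactly $Z\cup F_\gamma$, as required.

[The replacing sequence.] Iterate $\triangle$ from $M_\square$. An active agent now has pressure for a feature iff at least $\theta$ neighbours have it. By the table and induction on the number of steps, no agent acquires a feature outside its final profile. All agents have $Z$ after one step.

Finally, $a$ has $f_i$ after $r_i(a)+1$ steps, by induction on its rank. Indeed, the $r_i(a)$ agents ranked before it have smaller ranks, and they are its neighbours because they are active. Once they have $f_i$, at least $\theta$ neighbours of $a$ have it. Hence $M_{\square\triangle^n}=M_\bigcirc$ for all $n\ge\Lambda$. ∎

Together, these lemmas give the main result.

**Theorem 1.** *Fix rational $0<\omega,\tau<1$. From a Diophantine system $E$ one can compute a consistent survey $\Sigma$ such that the following are equivalent:*

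1. *$E$ has a solution in positive integers;*
2. *$\bigcirc$ is replaceable on some symmetric model that fits $\Sigma$;*
3. *$\bigcirc$ is replaceable on some model that fits $\Sigma$.*

*Consequently, whether a survey admits replacement is $\Sigma^0_1$-complete, and hence undecidable. The same holds if only symmetric models are allowed.*

*Proof.* Take $R$ from Lemma 2 and put $\Sigma=\Sigma_R$. Lemmas 2 and 5 show that (1) implies (2), which trivially implies (3). Lemmas 4 and 2 show that (3) implies (1).

For consistency, use Observation 2. A passive row is obtained from a single crowd influencer. A tester row of $\gamma$ is obtained, for large $d$ and $\theta=\lceil\tau d\rceil$, from one influencer with a type in $P$, $\theta-1$ fillers of type $F_\gamma\cup G_\gamma$, and $d-\theta$ crowd agents.

Both problems are recursively enumerable, by searching through all models and sequences. They are $\Sigma^0_1$-hard by [13]. ∎

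Informally, asynchronous updates can imitate the synchronous step only by forming the new links first and then letting the features spread. The order in which they spread encodes a solution of $E$.

Lemma 3 never uses the value of $\tau$, only that an agent applies one threshold to all features. The equivalences therefore remain true if models may give each agent its own unknown influenceability threshold, as in [11].

For the first consequence below, we recall two results of [2]. For fixed $\mathcal A$ and $\mathcal F$, their logic $L^{\omega\tau}$ is sound and complete for the language with atoms $f_a,N_{ab}$, Boolean connectives and the three operators. Their Theorem 4 gives a formula $\Psi_{\mathcal A}$ that holds exactly when $\bigcirc$ is replaceable. Fitting a survey $\Sigma$ is expressed by a Boolean combination $\chi_{\Sigma,\mathcal A}$ of formulas $f_a$ and $\bigcirc f_a$.

**Corollary 1.** *Fix rational $0<\omega,\tau<1$.*

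1. *The set of surveys $\Sigma$ such that $L^{\omega\tau}$ proves $\chi_{\Sigma,\mathcal A}\to\neg\Psi_{\mathcal A}$ for every $\mathcal A$ is $\Pi^0_1$-complete. So no sound, effective calculus proves all these population-independent laws.*
2. *It is undecidable whether a given set of rows is the set of initial and final profiles of a diffusion process, run to its fixed point, on some model in which all initially similar agents are linked. This also holds for symmetric models.*
3. *There is one fixed survey with two distinguished rows for which the following is undecidable. Given $k$, is $\bigcirc$ replaceable on some fitting model in which the first row is exactly $k$ times as frequent as the second?*

*Proof.* (1) This is the set of surveys that do not admit replacement.

(2) Use $\Sigma_R$, with $R$ from Lemma 2. Such a process gives a solution of $R$ by Lemma 3. An ample solution gives such a process on the model $M_\square$ of Lemma 5.

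(3) Choose $E$ so that the values of $x_1$ in its solutions form an undecidable set. In Step 1 of Lemma 2, add a variable $\xi$ with $L_1<\xi<U_1$. A solution with $\xi=k\delta$ has $k_1=k$, and a solution of $E$ with $x_1=k$ gives an ample solution with $\xi=k\delta$. Lemmas 4 and 5 preserve these values, so we can distinguish the rows of $\xi$ and $\delta$. ∎

## 4 Replaceability by sequences of bounded length

When the length of the sequence is bounded, agents fall into boundedly many classes according to their behaviour, and we can average over each class.

**Lemma 6.** *From a survey $\Sigma$ and an integer $\ell\ge2$, one can compute finitely many Boolean combinations of homogeneous linear inequalities, in unknowns $y_h$ and $x_{hh'}$, with the following property. Some model that fits $\Sigma$ has a replacing sequence of length at most $\ell$ iff one of these combinations has a rational solution. The same holds for symmetric models after adding the equations $y_hx_{hh'}=y_{h'}x_{h'h}$.*

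*Proof.* By Observation 1, it suffices to treat $s=\triangle\square$ and $s=\square\triangle^n$ with $n<\ell$. In the first case, the *history* of an agent is its row. In the second, it is the list of its profiles in $M_{\square\triangle^j}$ for $0\le j\le n$.

There are finitely many sets $H$ of non-decreasing histories whose pairs of first and last profiles form exactly $\Sigma$. We write one combination for each $s$ and $H$. The unknown $y_h$ stands for the number of agents with history $h$, and $x_{hh'}$ for their average number of influencers with history $h'$. Put $\bar x_{hh'}=y_{h'}$ if the first profiles of $h,h'$ are similar, and $\bar x_{hh'}=x_{hh'}$ otherwise.

A vector of weights on profiles gives pressure for $f$ if its total is positive and the profiles containing $f$ carry at least a share $\tau$ of it. We require:

- $y_h>0$ and $0\le x_{hh'}\le y_{h'}$.
- With weights $(x_{hh'})_{h'}$ on the first profiles, diffusion takes the first profile of $h$ to its last.
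- If $s=\square\triangle^n$: for each $j<n$, with weights $(\bar x_{hh'})_{h'}$ on the $j$-th profiles, diffusion takes the $j$-th profile of $h$ to the next.
- If $s=\triangle\square$: $x_{hh'}=y_{h'}$ whenever $h,h'$ are similar at exactly one of the two times.

[⇒] Both pressure and its absence are preserved by averaging weight vectors. Moreover, $M_{\triangle\square}=M_\bigcirc$ holds exactly when every pair whose similarity changes is already linked. So a model gives a solution. In a symmetric model, both sides of $y_hx_{hh'}=y_{h'}x_{h'h}$ count the links between the two classes.

[⇐] Let $C$ be a common denominator of the numbers $\rho_{hh'}=x_{hh'}/y_{h'}$. Scale the solution so that every $y_h$ is a multiple of $C$. Take $y_h$ agents with the first profile of $h$, and label them evenly by $0,\dots,C-1$.

Let an $h'$-agent influence an $h$-agent iff the sum of their labels, reduced modulo $C$, is less than $C\rho_{hh'}$. Every $h$-agent then has exactly $x_{hh'}$ influencers in class $h'$. By induction, all agents follow their histories, so the model fits $\Sigma$ and $s$ replaces $\bigcirc$. The added equations make $\rho$, and hence the network, symmetric. ∎

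Linear arithmetic over $\mathbb Q$ is decidable, so we obtain the following.

**Theorem 2.** *Given a survey and an integer $\ell\ge2$, it is decidable whether a sequence of length at most $\ell$ replaces $\bigcirc$ on some fitting model, where the model need not be symmetric.*

**Corollary 2.** *Fix rational $0<\omega,\tau<1$. For surveys that admit replacement, no computable function of the survey bounds the least length of a replacing sequence on a fitting model. The same holds for the least number of agents in a fitting model on which $\bigcirc$ is replaceable.*

*Proof.* A bound on the length would decide the problem of Theorem 1, by Theorem 2. A bound on the number of agents would do so by evaluating $\Psi_{\mathcal A}$ on finitely many models. ∎

For symmetric models, the quadratic equations in Lemma 6 carry the full difficulty of rational arithmetic. Write $\mathrm{H10}(\mathbb Q)$ for the problem of deciding whether a polynomial with integer coefficients has a rational zero.

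**Theorem 3.** *Fix rational $0<\omega,\tau<1$ and an integer $\ell\ge2$. Deciding whether a sequence of length at most $\ell$ replaces $\bigcirc$ on some symmetric model that fits a given survey is many-one equivalent to $\mathrm{H10}(\mathbb Q)$.*

The proof is in the Appendix. Recent preprints [14, 7] give a negative solution to $\mathrm{H10}(\mathbb Q)$; see also [8]. Granting that result, this problem is undecidable already for $\ell=2$. None of our theorems depends on those preprints.

## 5 Conclusion

On a given model, replaceability of the monotonic synchronous update is settled by the formula of Baccini and Christoff. We have shown that, for thresholds strictly between 0 and 1, no algorithm decides whether it holds on some model that fits a survey (Theorem 1). On directed networks, the cause is the unbounded length of the sequences $\square\triangle^n$ (Theorem 2). On symmetric networks, sequences of length two already encode $\mathrm{H10}(\mathbb Q)$ (Theorem 3).

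Several questions remain open. Our constructions do not cover $\omega=1$, where only identical agents become linked. They leave most row frequencies unknown, so they do not apply to surveys that report all frequencies exactly and omit only the population size. We also have not determined whether one can decide that $\bigcirc$ is replaceable on *every* model that fits a survey.

## Appendix

### Proof of Theorem 3

Lemma 6 reduces the problem to the rational solvability of a Boolean combination of polynomial equations and inequalities. Negations can be absorbed into the inequalities. A rational $r$ is non-negative iff it is a sum of four rational squares, and positive iff $r$ times such a sum equals 1. Conjunctions and disjunctions of equations become sums of squares and products. This gives a reduction to $\mathrm{H10}(\mathbb Q)$. We now reduce in the other direction.

[Step 1: equations.] Given a polynomial equation, write each unknown as the difference of two new ones. Move the negative monomials to the other side, add 1 to both sides, and name all intermediate sums and products. We obtain a Diophantine system. Each of its rational solutions gives a rational zero, and each rational zero gives a solution with all values at least 1.

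Put $x_i=y_i/y_0$. The equations become $y_i=y_0$, $y_i+y_j=y_h$ and $y_iy_j=y_hy_0$, to be solved in positive integers. Replace each product equation by
$$y_hy_0\le y_iy_j\qquad\text{and}\qquad y_iy_j\le y_hy_0,$$
both of the form $uv\le u'v'$. By adding copies of variables, tied by equations, we may assume that no variable occurs twice in one constraint. A rational zero gives a solution in which every product inequality satisfies $uv=u'v'$ and $v\le u'$. Call such a solution *tight*.

[Step 2: comparisons.] Each variable will be a type of agent, belonging to camp 0 or camp 1. All variables so far belong to camp 0. A *comparison* $(t,P,Q)$, with $\{t\},P,Q$ disjoint, requires each agent of the *tester* type $t$ to have at least as many neighbours with types in $P$ as with types in $Q$. We introduce the following comparisons.

- A linear equation is split into two inequalities $y(Q)\le y(P)$, where $Q$ lies in one camp. Each gets a comparison $(t,P,Q)$, with a fresh $t$ in the other camp.
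- For $uv\le u'v'$, take fresh $t,t'$ in camp 1. Impose $t=u$ and $t'=u'$ as in the first item, and add the comparisons $(t,\{t'\},\{v\})$ and $(t',\{v'\},\{t\})$.

No variable is the tester of two comparisons.

Suppose that a symmetric network links all agents in opposite camps and satisfies all comparisons. Then the numbers of agents satisfy the linear equations. The number of links between types $t$ and $t'$ is at least $uv$ and at most $u'v'$, so they satisfy the product inequalities too.

Conversely, take a tight solution, with one agent for each tester of a linear inequality. Link all agents of distinct types, except that between each pair $t,t'$ we use a bipartite graph with degrees $v$ and $v'$. This graph exists by Observation 4: deal $v$ copies of each of $u$ labels to $u'$ places. The resulting network $\mathcal G$ links all agents in opposite camps, has no links within a type, and satisfies every comparison with equality.

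[Step 3: the survey.] Write $\tau=p/q$ with integers $0<p<q$. Each variable has a name feature. Each comparison $(t,P,Q)$ has its own features $f_1,\dots,f_q$. Initially, $t$ has none of them, types in $P$ have the first $p+1$, types in $Q$ have the first $p-1$, and all other variables have the first $p$.

For each comparison, add a filler type for each $p$-element subset of its features. Add also a *crowd* and a *convert*, both without core features, and a *source* whose only core feature is a new feature $g$. Let $\kappa$ be the number of core features.

Choose $|\mathcal F|$ so large that $K=\lfloor(1-\omega)|\mathcal F|\rfloor$ satisfies $2\kappa+2\le K\le|\mathcal F|-\kappa-1$. Take a set $Z$ of $K+1$ tags and a subset $Z'$ of size $\lfloor|Z|/2\rfloor$. Initially, camp 0 has no tags, camp 1 has $Z$, and all other types have $Z'$. Nobody has the remaining features. In the final profiles, every type adds $Z'$, each tester adds the features of its comparison, and the convert adds $g$.

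Initially, two types are dissimilar exactly when they are variables in opposite camps. Any two final profiles are similar.

[From a model to a zero.] Let $\bigcirc$ be replaceable on a symmetric model $M$ that fits this survey. In $M_\square$, a crowd agent and a convert have the same profile and are both influenced by everybody. They keep equal profiles under $\triangle$, so no $\square\triangle^n$ replaces $\bigcirc$.

By Observation 1, $M_\bigcirc=M_{\triangle\square}$, whose network is complete. Hence all agents in opposite camps are linked in $M$.

A tester agent $a$ has pressure for all of $f_1,\dots,f_q$. Its neighbours therefore hold at least $q\tau|N(a)|=p|N(a)|$ of these features, counted with multiplicity. Neighbours with types in $P$ hold $p+1$ each, those with types in $Q$ hold $p-1$, and all others hold at most $p$. Thus every comparison is satisfied, and Steps 1 and 2 give a rational zero.

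[From a zero to a model.] Start from $\mathcal G$, and let $\Lambda$ be its number of agents. Choose a multiple $d$ of $q$ with $\Lambda<\tau d\le d-\Lambda$, and add $d$ agents of each filler type.

Let a tester agent have $\lambda$ neighbours in $\mathcal G$, of which $\lambda_i$ have $f_i$. Its comparison holds with equality and it has no neighbours of its own type, so $\sum_i\lambda_i=p\lambda$. Deal $\tau d-\lambda_i$ copies of each $f_i$ to $d-\lambda$ places. The total is $p(d-\lambda)$, so by Observation 4 each place receives exactly $p$ distinct features. Link the agent to distinct fillers of the resulting types.

The agent now has $d$ neighbours, and exactly $\tau d$ of them have each $f_i$. At least $d-\Lambda$ have $Z'$, and at most $\Lambda$ have any other given feature. It therefore reaches its prescribed final profile.

Add one source and one convert, and link the convert only to the source. Add a crowd whose share of the population exceeds $\max(\tau,1-\tau)$. Link it to itself and to every agent other than the testers and the convert. The convert adds exactly $g$, and the agents linked to the crowd have pressure for exactly $Z'$.

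This symmetric model $M$ fits the survey. All initially dissimilar pairs are linked and all final profiles are similar, so both $M_\bigcirc$ and $M_{\triangle\square}$ have the complete network. Hence $\triangle\square$ replaces $\bigcirc$ on $M$. ∎
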